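\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=25mm]{geometry}

\newtheorem{Theo}{Theorem}
\newtheorem{Lemm}[Theo]{Lemma}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mac}{\mathcal}
\newcommand{\mbb}{\mathbb}
\newcommand{\ra}{\rightarrow}
\newcommand{\fn}{\tilde{\bs{f}}_n^*}

\begin{document}

\title{A short proof of the consistency of $k$-means clustering\\ for sparsely observed longitudinal data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In longitudinal studies, each subject's curve is seen only at finitely many times, and these times differ between subjects.
Yamamoto and Terada (2024) adapted $k$-means clustering to such data and showed that both the expected loss and the cluster centers of their estimator are strongly consistent.
This paper gives a short, self-contained proof of both theorems.
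A variance calculation for one Gram matrix per subject, followed by a truncation, replaces the empirical process arguments of the original proof.
The only probabilistic limit theorem required is the strong law for bounded variables.
The argument also removes the factor $\log n$ from the condition linking the number of basis functions to the numbers of measurements.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The $k$-means method summarizes a distribution by $K$ centers, and a basic question is whether centers computed from a sample approach those of the population.
\citet{pollard1981} answered this question in Euclidean space, and \citet{cuesta1988} did so in uniformly convex Banach spaces.
Further consistency results in infinite dimensions were obtained through minimizing sequences \citep{lember2003} and through $\Gamma$-convergence \citep{thorpe2015}.
For Hilbert spaces, \citet{biau2008} and \citet{levrard2015} give nonasymptotic bounds on the excess loss.

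Longitudinal data add a difficulty: the distance from a subject's curve to a center has to be estimated from that subject's own measurement times.
\citet{yamamoto2024} introduced functional $k$-means clustering (FKM), which minimizes the resulting loss over centers spanned by a growing number of basis functions.
Their Theorems 1 and 2 establish the almost sure convergence of the expected loss and of the centers, and theirs is the only proof known to us.
It is built from seven lemmas.
It uses Rademacher complexities, the Ledoux--Talagrand comparison inequality, two applications of McDiarmid's inequality, and the centroid condition.
It also imports a uniform deviation bound \citep[Lemma 4.3]{biau2008} and a result on minimizers away from the optimal set \citep[Lemma 4.4]{levrard2015}.

This paper proves both theorems without any of these tools, by making three changes.
First, we bound a subject's discretization error, for all candidate centers at once, by the norm of a single random matrix.
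Only one side of this error is needed at the estimator, and that side is bounded because losses are nonnegative.
The error can therefore be truncated and averaged over subjects by the strong law.
No union bound over subjects is taken, which is why the factor $\log n$ disappears.
Second, we handle the sampling of subjects by counting the curves that fall in the cells of a fixed partition.
Third, we deduce the convergence of the centers from that of the expected loss by a deterministic argument, with no further use of the empirical loss.

The ingredients are classical, and the contribution lies in combining them for this estimator.
The passage through the loss for fully observed curves is retained from \citet{yamamoto2024}.
The second-moment bound for a Gram matrix is standard in series regression \citep{newey1997}, and the use of nonnegativity to control one tail is familiar from work on random quadratic forms \citep{oliveira2016}.
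The partition argument proves a special case of the uniform law of \citet{rao1962}.
The last step follows the weak compactness approach to $k$-means \citep{cuesta1988,lember2003}, shortened by the Hilbert space identity behind the lemma of \citet{opial1967}.
These references are given for credit only, since we prove what we use.

Section \ref{sec:method} recalls the estimator, Section \ref{sec:theory} states the two theorems, and Section \ref{sec:conclusion} comments on their scope.

\section{Functional $k$-means clustering}
\label{sec:method}

Let $P_T$ be a probability distribution on $\mac{T}=[0,1]$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(P_T)$.
Let $X$ be a jointly measurable process on $\mac{T}$ with law $P$ on $L_2(P_T)$, and let $X_1,X_2,\dots$ be independent copies of it.
The times $T_{ij}$ are drawn independently from $P_T$ and are independent of the curves.
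For subject $i=1,\dots,n$, the data are the pairs $(T_{ij},X_i(T_{ij}))$, $j=1,\dots,N_i$.
The counts $N_i\ge1$ are nonrandom and may depend on $n$.
Random counts that are independent of the curves and times are covered by conditioning on them.

For centers $\bs{f}=(f_1,\dots,f_K)$, with repetitions allowed, put
\begin{align*}
\ell(x,\bs{f})=\min_{k}\|x-f_k\|^2,
\qquad
\tilde{\ell}_i(\bs{f})=\min_{k}\frac{1}{N_i}\sum_{j=1}^{N_i}\{X_i(T_{ij})-f_k(T_{ij})\}^2 .
\end{align*}
The expected and empirical losses are
\begin{align*}
\Psi(\bs{f})=\int\ell(x,\bs{f})\,dP(x),
\qquad
\tilde{\Psi}_n(\bs{f})=\frac1n\sum_{i=1}^n\tilde{\ell}_i(\bs{f}).
\end{align*}
Let $\Psi^*$ be the infimum of $\Psi$ over $L_2(P_T)^K$, and let $Q$ be the set of tuples that attain it.

Given basis functions $\phi_1,\phi_2,\dots$, a dimension $m_n\ge1$, and a radius $M>0$, define
\begin{align*}
G_n(M)=\bigl\{f\in\mathrm{span}(\phi_1,\dots,\phi_{m_n})\;\big|\;\|f\|\le M\bigr\}.
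\end{align*}
An FKM estimator is any minimizer $\fn$ of $\tilde{\Psi}_n$ over $G_n(M)^K$.
This is the unpenalized estimator treated in the theorems of \citet{yamamoto2024}.

\section{Theoretical results}
\label{sec:theory}

We work under the assumptions of \citet{yamamoto2024}, except that $P_T$ need not be uniform.
Writing $\|\cdot\|_\infty$ for the supremum norm on $\mac{T}$, we assume that $\|X\|_\infty\le M$ a.s., that $\{\phi_l\}_{l\ge1}$ is a complete orthonormal system of $L_2(P_T)$ with $\|\phi_l\|_\infty\le C_\phi$ for every $l$, and that $m_n\ra\infty$.

The last requirement is implicit in their statements and is used in the proof of their Lemma S.3.
It cannot be omitted.
If $X\equiv\phi_{m+1}$ and $m_n\le m$ infinitely often, then $\Psi^*=0$, while for those $n$ every admissible center is at distance at least $1$ from $X$.

The first result concerns the expected loss.
Set $D_n=n^{-1}\sum_{i=1}^nN_i^{-1/2}$.

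\begin{Theo}
\label{thm:loss}
Suppose that $D_nm_n\ra0$.
With probability one, every sequence of FKM estimators satisfies
\begin{align*}
\Psi(\fn)\ra\Psi^*.
\end{align*}
\end{Theo}

Since $\Psi(\bs{f}^*)=\Psi^*$ for every $\bs{f}^*\in Q$, this contains Theorem 1 of \citet{yamamoto2024}, whose hypothesis is $D_n^2m_n^2\log n\ra0$.
When all subjects have $N$ measurements, that hypothesis forces $N/\log n\ra\infty$.
The present one reads $m_n^2/N\ra0$, and a suitable $m_n$ exists however slowly $N$ diverges.

The second result concerns the centers themselves.
The Hausdorff distance between two tuples, regarded as sets, and the distance to $Q$ are
\begin{align*}
d_H(\bs{f},\bs{g})&=\max\Bigl\{\max_k\min_l\|f_k-g_l\|,\ \max_l\min_k\|f_k-g_l\|\Bigr\},\\
d(\bs{f},Q)&=\inf_{\bs{g}\in Q}d_H(\bs{f},\bs{g}).
\end{align*}

\begin{Theo}
\label{thm:centers}
Suppose that $D_nm_n\ra0$.
Then $Q$ is nonempty and, with probability one, every sequence of FKM estimators satisfies
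\begin{align*}
d(\fn,Q)\ra0.
\end{align*}
\end{Theo}

This contains Theorem 2 of \citet{yamamoto2024}.
The optimal centers need not be unique, and the support of $P$ may have fewer than $K$ points.
Both proofs are given in full in the Appendix.

\section{Conclusion}
\label{sec:conclusion}

The strong consistency of FKM follows from a variance bound, the strong law for bounded variables, and weak compactness in a Hilbert space.
It is enough that the discretization error be small on average over subjects, and this gives both a shorter proof and a weaker hypothesis.

Like the original theorems, the results concern global minimizers without a smoothing penalty, and they give no rate of convergence.
We do not claim that the condition $D_nm_n\ra0$ is sharp.
Both it and the original condition imply $D_n\ra0$, so neither covers uniformly bounded numbers of measurements.
For the analogous problem of vectors of fixed dimension with missing entries, \citet{terada2025} show that minimizing the loss over the observed entries is in general inconsistent.

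\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:loss}}

We use Cantelli's form of the strong law.

\begin{Lemm}
\label{lem:slln}
Fix $L>0$.
For each $n$, let $Y_{n1},\dots,Y_{nn}$ be independent random variables with values in $[0,L]$, and put $S_n=\sum_{i=1}^n(Y_{ni}-\mbb{E}Y_{ni})$.
Then $S_n/n\ra0$ a.s.
\end{Lemm}

\begin{proof}
Expanding the fourth power gives $\mbb{E}S_n^4\le3n^2L^4$.
Hence $\sum_n(S_n/n)^4$ has finite mean and is a.s.\ finite.
\end{proof}

Let $B=\{x\in L_2(P_T)\mid\|x\|\le M\}$, so that $P(B)=1$.
For $\bs{f}\in B^K$, the function $\ell(\cdot,\bs{f})$ on $B$ is the square of a $1$-Lipschitz function with values in $[0,2M]$.
It is therefore bounded by $4M^2$ and is $4M$-Lipschitz.

\paragraph{Step 1: sampling of time points.}
Suppressing the dependence on $n$, let $\bs{\psi}_i=(X_i,\phi_1,\dots,\phi_{m_n})^\top$ and
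\begin{align*}
\Delta_i=\frac1{N_i}\sum_{j=1}^{N_i}\bs{\psi}_i(T_{ij})\bs{\psi}_i(T_{ij})^\top-\int\bs{\psi}_i\bs{\psi}_i^\top\,dP_T,
\qquad
Z_i=(1+M^2)\|\Delta_i\|_F,
\end{align*}
where $\|\cdot\|_F$ is the Frobenius norm.
If $f\in G_n(M)$, then $X_i-f=\bs{a}^\top\bs{\psi}_i$ for a vector $\bs{a}$ with $\bs{a}^\top\bs{a}=1+\|f\|^2\le1+M^2$.
Thus
\begin{align*}
\biggl|\frac1{N_i}\sum_{j=1}^{N_i}\{X_i(T_{ij})-f(T_{ij})\}^2-\|X_i-f\|^2\biggr|
=|\bs{a}^\top\Delta_i\bs{a}|\le Z_i .
\end{align*}
Taking minima over the $K$ centers preserves this bound:
\begin{align}
|\tilde{\ell}_i(\bs{f})-\ell(X_i,\bs{f})|\le Z_i
\quad\text{for all }\bs{f}\in G_n(M)^K.
\label{eq:subject}
\end{align}

Let $C=\max(M,C_\phi)$.
Given $X_i$, each of the $(m_n+1)^2$ entries of $\Delta_i$ has mean zero and variance at most $C^4/N_i$.
Hence $\mbb{E}\|\Delta_i\|_F\le C^2(m_n+1)N_i^{-1/2}$, and
\begin{align*}
\frac1n\sum_{i=1}^n\mbb{E}Z_i\le(1+M^2)C^2(m_n+1)D_n\ra0 .
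\end{align*}
The variables $Z_1,\dots,Z_n$ are independent, so Lemma \ref{lem:slln} shows that, almost surely,
\begin{align}
W_n(L):=\frac1n\sum_{i=1}^n\min(Z_i,L)\ra0
\quad\text{for every }L\in\mbb{N}.
\label{eq:W}
\end{align}

\paragraph{Step 2: sampling of subjects.}
Let $P_n$ be the empirical distribution of $X_1,\dots,X_n$.
We claim that
\begin{align}
U_n:=\sup_{\bs{f}\in B^K}\biggl|\frac1n\sum_{i=1}^n\ell(X_i,\bs{f})-\Psi(\bs{f})\biggr|\ra0
\quad\text{a.s.}
\label{eq:U}
\end{align}
Given $\epsilon>0$, use separability to partition $B$ into countably many Borel sets $A_s$ of diameter at most $\epsilon$.
Replacing $\ell(\cdot,\bs{f})$ on each $A_s$ by one of its values there changes it by at most $4M\epsilon$.
Since $P_n$ and $P$ both give $B$ mass one,
\begin{align*}
U_n\le8M\epsilon+4M^2\sum_s|P(A_s)-P_n(A_s)|
=8M\epsilon+8M^2\sum_s\{P(A_s)-P_n(A_s)\}_+ .
\end{align*}
Each term of the last sum is at most $P(A_s)$ and tends to zero a.s.\ by Lemma \ref{lem:slln}.
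By dominated convergence, the sum tends to zero a.s.
Taking $\epsilon=1,1/2,1/3,\dots$ proves \eqref{eq:U}.

\paragraph{Step 3: comparison with fixed centers.}
Fix an outcome for which \eqref{eq:W} and \eqref{eq:U} hold and $\|X_i\|_\infty\le M$ for all $i$.
Let $\bs{g}\in B^K$ be any tuple of finite linear combinations of the $\phi_l$, and choose an integer
\begin{align*}
L\ge\max\Bigl\{4M^2,\ \bigl(M+\max_k\|g_k\|_\infty\bigr)^2\Bigr\}.
\end{align*}
Because $m_n\ra\infty$, we have $\bs{g}\in G_n(M)^K$ for all large $n$, and then
\begin{align*}
\ell(X_i,\fn)-\tilde{\ell}_i(\fn)\le\min(Z_i,L),
\qquad
\tilde{\ell}_i(\bs{g})-\ell(X_i,\bs{g})\le\min(Z_i,L).
\end{align*}
Here the bound $Z_i$ is \eqref{eq:subject}.
The bound $L$ holds because each difference subtracts a nonnegative number from a number that is at most $L$.
Averaging over $i$ and using the minimality of $\fn$, we get
\begin{align*}
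\Psi(\fn)-U_n-W_n(L)
\le\tilde{\Psi}_n(\fn)
\le\tilde{\Psi}_n(\bs{g})
\le\Psi(\bs{g})+U_n+W_n(L).
\end{align*}
Consequently $\limsup_n\Psi(\fn)\le\Psi(\bs{g})$.

Finally, the infimum of $\Psi(\bs{g})$ over such tuples is $\Psi^*$.
Indeed, projecting arbitrary centers onto the closed convex set $B$ does not increase their distances to points of $B$, so it does not increase $\Psi$.
The partial sums of the basis expansions of the projected centers stay in $B$ and converge in norm, so their expected losses converge by bounded convergence.
Thus $\limsup_n\Psi(\fn)\le\Psi^*$, while $\Psi(\fn)\ge\Psi^*$ by definition.
\qed

\subsection{Proof of Theorem \ref{thm:centers}}

By Theorem \ref{thm:loss}, it is enough to prove the following deterministic statement.

\begin{Lemm}
\label{lem:minimizing}
If $\bs{f}_n=(f_{n1},\dots,f_{nK})\in B^K$ and $\Psi(\bs{f}_n)\ra\Psi^*$, then $Q\neq\emptyset$ and $d(\bs{f}_n,Q)\ra0$.
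\end{Lemm}

\begin{proof}
We show that every subsequence has a further subsequence along which the conclusion holds.
Bounded sequences in a Hilbert space have weakly convergent subsequences.
We may therefore assume, for each $k$, that $f_{nk}\ra g_k$ weakly and that $\|f_{nk}-g_k\|^2\ra r_k\ge0$.
For every $x$,
\begin{align*}
\|x-f_{nk}\|^2
=\|x-g_k\|^2-2\langle x-g_k,f_{nk}-g_k\rangle+\|f_{nk}-g_k\|^2
\ra\|x-g_k\|^2+r_k .
\end{align*}
Bounded convergence now gives
\begin{align*}
\Psi^*=\int\min_k\bigl(\|x-g_k\|^2+r_k\bigr)\,dP(x)
\ge\int\min_k\|x-g_k\|^2\,dP(x)\ge\Psi^* .
\end{align*}
Hence the two integrands agree for $P$-almost every $x$.
At such an $x$, an index $k$ attaining the first minimum satisfies $\|x-g_k\|^2+r_k\le\|x-g_k\|^2$, so $r_k=0$.
It follows that $J=\{k\mid r_k=0\}$ is nonempty and that
\begin{align*}
\int\min_{k\in J}\|x-g_k\|^2\,dP(x)=\Psi^* .
\end{align*}
Every $K$-tuple that includes all the $g_k$ with $k\in J$ therefore belongs to $Q$.
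In particular, $Q$ contains the tuple $\bs{h}_n$ given by $h_{nk}=g_k$ for $k\in J$ and $h_{nk}=f_{nk}$ for $k\notin J$.
Thus $Q\neq\emptyset$, and
\begin{equation*}
d(\bs{f}_n,Q)\le d_H(\bs{f}_n,\bs{h}_n)\le\max_{k\in J}\|f_{nk}-g_k\|\ra0 .
\qedhere
\end{equation*}
\end{proof}

\end{document}
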